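# Optimal Rates of Convergence to the Nearest Minimizer under Quasi-Strong Convexity and under the Proximal Gradient Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

When all extrapolated points of Nesterov's method have the same projection onto the solution set, the proximal gradient gap gives linear convergence to the minimizer nearest to the starting point. We determine what a first-order method can guarantee, uniformly in the dimension, without this hypothesis. For convex, $\mu$-quasi-strongly convex functions with $L$-Lipschitz gradient, the optimal relative error after $N$ queries is $((3/2)^{3/2}+o(1))\sqrt{L/\mu-1}/N$, as $N\to\infty$ with $L/\mu>1$ fixed. The lower bound covers randomized methods, and a method that does not know $\mu$ attains it. If only the gap inequalities are assumed, with no convexity and no prescribed bound on the Lipschitz constant, the optimal deterministic rate has order $N^{-1/2}$.

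**2020 Mathematics Subject Classification:** Primary 90C25, 90C60; Secondary 65K05, 90C26. **Keywords:** quasi-strong convexity, proximal gradient gap, minimum norm solution, oracle complexity.

## 1 Introduction

**Notations.** We work in Euclidean space $\mathbb R^n$. The projection onto a closed convex set $C$ is $\Pi_C$, and $t_+=\max(t,0)$. For $F=f+g$ and $B>0$, put
$$T_B(y)=\operatorname{prox}_{B^{-1}g}(y-B^{-1}\nabla f(y)).$$
We write $X^+=\operatorname{argmin}F$ and $d(y)=\operatorname{dist}(y,X^+)$. The starting point is $u$, its nearest minimizer is $\bar x=\Pi_{X^+}u$, and $R=\|u-\bar x\|$. The relative error of a point $\hat x$ is $\|\hat x-\bar x\|/R$.

**Major results.** Theorem 3.11 of [1] gives an accelerated linear rate for the objective values and also for the distance to $\bar x$. Following Necoara et al. [12], it assumes that all extrapolated points have the same projection onto $X^+$. For convex problems, accelerated linear convergence of the values is known without that hypothesis [3, 12]. We ask how much of the second conclusion survives, if any method may be used. Let $\kappa=B/\mu>1$ be fixed, where $B$ and $\mu$ are the constants of the gap.

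(A) For smooth convex quasi-strongly convex functions, where $B=L$, the optimal dimension-free relative error is
$$\left(\frac32\right)^{3/2}\frac{\sqrt{\kappa-1}}{N}\,\bigl(1+O(N^{-1/2})\bigr),$$
for deterministic and for randomized methods (Theorems 3.4(i) and 4.5).

(B) Under the gap inequalities of [1] alone, the optimal dimension-free relative error of deterministic methods lies between $c/\sqrt N$ and $(\sqrt6+o(1))/\sqrt N$. The constant $c>0$ is absolute when $\kappa\ge2$ (Theorems 3.4(ii) and 4.7). Here $f$ may be nonconvex, and the Lipschitz constant of $\nabla f$ is finite but unrestricted, as in [1].

The need to know $\mu$ is singled out as a limitation in [1]. Neither of our methods uses $\mu$, $R$, $N$ or function values.

Finding $\bar x$ is a simple bilevel problem. Without an error bound, such problems are intractable for zero-respecting methods [16]. Under quadratic growth, the closest earlier result is [5, Theorem 3.8], which yields an error $O(\log N/N)$. Accelerated methods with vanishing Tikhonov regularization are studied in [2, 11, 13]. The point of (A) is therefore the exact leading constant, in the spirit of the exact bounds of Drori [7] and Drori and Taylor [8] for minimization. The point of (B) is that the exponent changes.

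Our method combines vanishing regularization with a step and a potential modeled on the triple momentum method [14]. The examples use three standard devices: smoothing a maximum and a resisting oracle, as in [9], and a random rotation, as in [15]. The example for (B) treats slack in the gap as an inexact oracle, in the spirit of [6].

## 2 Background materials for the two rates

**Definition 2.1 (proximal gradient gap [1])** *For $B>\mu\ge0$,*
$$
\begin{aligned}
\mathcal E(z,y,\mu,B)&:=F(z)-F(T_By)-B\langle y-T_By,z-y\rangle-\frac\mu2\|z-y\|^2-\frac B2\|y-T_By\|^2\\
&=F(z)-F(T_By)+\frac{B-\mu}2\|z-y\|^2-\frac B2\|z-T_By\|^2.
\end{aligned}
$$

**Assumption 2.2 (gap inequalities)** The tuple $(f,g,\mu,B)$ has $0<\mu<B$ and satisfies:

(i) $f$ has a Lipschitz gradient, $g$ is closed, convex and proper, and $X^+\ne\emptyset$.

(ii) $\mathcal E(z,y,0,B)\ge0$ for all $y,z$.

(iii) $\mathcal E(\Pi_{X^+}y,y,\mu,B)\ge0$ for all $y$.

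**Assumption 2.3 (convex and quasi-strongly convex)** Here $g=0$ and $0<\mu<L=B$. The function $f$ is convex with $L$-Lipschitz gradient, $X^+\neq\emptyset$, and for all $y$,
$$\langle\nabla f(y),y-\Pi_{X^+}y\rangle\ge f(y)-\min f+\frac\mu2d(y)^2. \tag{2.1}$$

**Remark 2.4** Assumption 2.2 consists of the conditions that [1, Assumption 3.8] places on the objective.

(i) It makes $X^+$ convex. Indeed, item (ii) gives $\|T_By-z\|\le\|y-z\|$ for $z\in X^+$. A point between two minimizers is thus fixed by $T_B$, and fixed points are minimizers by item (ii).

(ii) Assumption 2.3 implies Assumption 2.2, because $f(T_Ly)+\frac L2\|y-T_Ly\|^2\le f(y)$.

**Definition 2.5 ($N$-query method)** *A method is given $u,g,\mu,B$. It chooses $y_1,\dots,y_N$ adaptively, receives $(f(y_k),\nabla f(y_k))$ after each choice, and outputs $\hat x$. No span condition is imposed. A randomized method may also depend measurably on a random seed.*

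**Lemma 2.6 (quadratic growth)** *Assumption 2.3 gives $f-\min f\ge\frac\mu2d^2$. Assumption 2.2 gives $F-\min F\ge\frac\mu8d^2$.*

*Proof.* For the first claim, which is in [12], let $\bar y=\Pi_{X^+}y$ and $\phi(t)=f(\bar y+t(y-\bar y))-\min f$. Then (2.1) says $(\phi(t)/t)'\ge\frac\mu2d(y)^2$ on $(0,1]$. Integrate.

For the second, let $z_j=T_B^jy$, $d_j=d(z_j)$ and $q=\mu/B$. Item (iii) gives $d_{j+1}^2\le(1-q)d_j^2$, so $d_j\to0$ and $d_j-d_{j+1}\ge\frac q4(d_j+d_{j+1})$. Item (ii) with both points equal to $z_j$ gives
$$F(z_j)-F(z_{j+1})\ge\frac B2(d_j-d_{j+1})^2\ge\frac\mu8(d_j^2-d_{j+1}^2).$$
Sum over $j$. ■

## 3 Deriving the upper bounds

One iteration serves both assumptions, with two choices of parameters.

**Definition 3.1 (anchored accelerated proximal gradient)** *Let $\alpha_k\in(0,\frac12]$, and let $(\lambda_k)_{k\ge1}$ be decreasing with $\alpha_k^2<\lambda_k\le\alpha_k$. Put $\tau_k=2\alpha_k-\lambda_k$. Starting from $x_0=v_0=u$, define for $k\ge1$*
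$$
\begin{aligned}
y_k&=(1-\tau_k)x_{k-1}+(\tau_k-\lambda_k)v_{k-1}+\lambda_ku,\\
x_k&=T_B(y_k),\\
v_k&=(1-\alpha_k)v_{k-1}+\alpha_ku-\frac{\alpha_k}{\lambda_k}(y_k-x_k).
\end{aligned}
$$

### 3.1 Preparations for the upper bounds

If $R=0$, all iterates equal $u$. Otherwise, translate and rescale so that $u=0$, $\|\bar x\|=1$, $B=1$ and $\min F=0$. Then $\mu=1/\kappa$. Since $\langle\bar x,z-\bar x\rangle\ge0$ for $z\in X^+$,
$$\langle\bar x,\bar x-w\rangle\le d(w)\quad\text{for all }w. \tag{3.1}$$
Let $G_k=y_k-x_k$, and define $P_k,\iota,\nu$ as follows.

| | $P_k$ | $\iota$ | $\nu$ |
|---|---|---|---|
| Assumption 2.3 | $f(y_k)-\frac12\lVert G_k\rVert^2$ | $0$ | $\kappa-1$ |
| Assumption 2.2 | $F(x_k)$ | $1$ | $4\kappa$ |

**Lemma 3.2 (upper bound preparations, part I)** *In both cases:*

(i) $P_k\le P'+\langle G_k,x_k-x'\rangle+\frac\iota2\|G_k\|^2$ *for $(x',P')=(\bar x,0)$ and, if $k\ge2$, for $(x',P')=(x_{k-1},P_{k-1})$.*

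(ii) $P_k\le\frac{\kappa-1}2\|G_k\|^2$.

(iii) $\lambda^{-1}P_k+\langle\bar x,x_k-\bar x\rangle\ge-\nu\lambda/2$ *for every $\lambda>0$.*

*Proof.* Under Assumption 2.2, item (i) is $\mathcal E(x',y_k,0,1)\ge0$. Under Assumption 2.3, it is a rearrangement of the standard inequality
$$f(y')\ge f(y_k)+\langle G_k,y'-y_k\rangle+\tfrac12\|\nabla f(y')-G_k\|^2$$
at $y'=\bar x$ and at $y'=y_{k-1}$.

For (ii), insert $\langle G_k,y_k-\Pi_{X^+}y_k\rangle-\frac\mu2d(y_k)^2\le\frac\kappa2\|G_k\|^2$ into Assumption 2.2(iii), or into (2.1).

Under Assumption 2.2, Lemma 2.6 and (3.1) bound the left side of (iii) below by $d(x_k)^2/(8\kappa\lambda)-d(x_k)\ge-2\kappa\lambda$. Under Assumption 2.3, take $w=x_k-\lambda\bar x$. Then
$$P_k+\frac{\lambda^2}2\underset{(1)}{\ge}f(w)\underset{(2)}{\ge}\lambda d(w)-\frac{\kappa\lambda^2}2\underset{(3)}{\ge}\lambda\langle\bar x,\bar x-x_k\rangle+\lambda^2-\frac{\kappa\lambda^2}2.$$
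Step (1) is the descent lemma at $y_k$, step (2) follows from Lemma 2.6, and step (3) is (3.1). Divide by $\lambda$. ■

**Lemma 3.3 (upper bound preparations, part II)** *Define*
$$W_k=\frac{P_k}{\lambda_{k+1}}+\langle\bar x,x_k-\bar x\rangle+\frac{\nu\lambda_{k+1}}2+\|v_k-\bar x\|^2,$$
$$s_k=\lambda_k-\alpha_k^2,\qquad \epsilon_k=\frac{\lambda_k}2\left(\iota+(\kappa-1)\Bigl(\frac{\lambda_k}{\lambda_{k+1}}-1\Bigr)\right).$$
*Then $W_k\ge\|v_k-\bar x\|^2$. If $k\ge2$ and $\epsilon_k<s_k$, then*
$$W_k\le(1-\tau_k)W_{k-1}+\frac\nu2\bigl(\lambda_{k+1}-(1-\tau_k)\lambda_k\bigr)+\frac{\epsilon_ks_k}{s_k-\epsilon_k}\|v_{k-1}\|^2. \tag{3.2}$$

*Proof.* The first claim is Lemma 3.2(iii). Drop the index $k$ from $\alpha,\lambda,\tau,s,\epsilon$. Put $v=v_{k-1}$, $\Gamma=G_k/\lambda$ and
$$Q_k=\langle\bar x,x_k-\bar x\rangle+\|v_k-\bar x\|^2=\|v_k\|^2-\langle\bar x,2v_k-x_k\rangle.$$
Definition 3.1 gives
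$$
\begin{aligned}
v_k&=(1-\alpha)v-\alpha\Gamma,\\
x_k-(1-\tau)x_{k-1}&=(\tau-\lambda)v-\lambda\Gamma,\\
2v_k-x_k&=(1-\tau)(2v-x_{k-1})-\tau\Gamma.
\end{aligned}
$$
Consequently,
$$
\begin{aligned}
&\lambda^{-1}P_k+Q_k-(1-\tau)(\lambda^{-1}P_{k-1}+Q_{k-1})\\
&\underset{(1)}{\le}\langle\Gamma,(\tau-\lambda)v-\lambda\Gamma-\tau\bar x\rangle+\frac{\iota\lambda}2\|\Gamma\|^2+\|v_k\|^2-(1-\tau)\|v\|^2+\tau\langle\bar x,\Gamma\rangle\\
&\underset{(2)}{=}\frac{\iota\lambda}2\|\Gamma\|^2-s\|v+\Gamma\|^2.
\end{aligned}
$$
Step (1) averages the two inequalities of Lemma 3.2(i) with weights $\tau$ and $1-\tau$. Step (2) expands $\|v_k\|^2$ and uses $\tau=2\alpha-\lambda$.

Add $(\lambda_{k+1}^{-1}-\lambda^{-1})P_k$ to both sides. By Lemma 3.2(ii), the right side is then at most
$$\epsilon\|\Gamma\|^2-s\|v+\Gamma\|^2\le\frac{\epsilon s}{s-\epsilon}\|v\|^2,$$
where we maximized over $\Gamma$. Adding the terms in $\nu$ gives (3.2). ■

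### 3.2 Proving the two rates

**Theorem 3.4 (convergence to the nearest minimizer)** *There is a constant $D$, depending only on $\kappa$, such that the iterates of Definition 3.1 satisfy the following for all $N\ge1$.*

(i) *Under Assumption 2.3, with $\alpha_k=\frac3{2(k+2)}$ and $\lambda_k=(1+k^{-1/2})\alpha_k^2$,*
$$\|v_N-\bar x\|^2\le\left(\frac{27}8(\kappa-1)+\frac D{\sqrt N}\right)\frac{R^2}{N^2}.$$

(ii) *Under Assumption 2.2, with $\alpha_k=\frac1{k+2}$ and $\lambda_k=3\alpha_k^2$,*
$$\|v_N-\bar x\|^2\le\left(6+\frac D{\sqrt N}\right)\frac{R^2}{N}.$$

*Proof.* All constants below depend only on $\kappa$. Write $a_k\simeq b_k$ for $a_k=b_k(1+O(k^{-1/2}))$. In both cases $\lambda_{k+1}/\lambda_k=1-2/k+O(k^{-3/2})$.

In case (i),
$$\tau_k=\tfrac3k+O(k^{-2}),\qquad s_k\simeq\tfrac94k^{-5/2},\qquad\epsilon_k\simeq\tfrac94(\kappa-1)k^{-3}.$$
The middle term of (3.2) is $\simeq\frac98(\kappa-1)k^{-3}$, and the coefficient of $\|v_{k-1}\|^2$ is $\simeq\frac94(\kappa-1)k^{-3}$. Set $r=2$ and $A=\frac{27}8(\kappa-1)$.

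In case (ii),
$$\tau_k=\tfrac2k+O(k^{-2}),\qquad s_k\simeq2k^{-2},\qquad\epsilon_k\simeq\tfrac32k^{-2}.$$
The middle term is $O(k^{-3})$, and the coefficient is $\simeq6k^{-2}$. Set $r=1$ and $A=6$.

In both cases $\epsilon_k<s_k$ for large $k$, and
$$\|v_{k-1}\|^2\le\bigl(1+\sqrt{W_{k-1}}\bigr)^2\le1+k^{-1/2}+(1+k^{1/2})W_{k-1}.$$
Hence there are $c,k_0$ such that $w_k=k^rW_k$ satisfies
$$w_k\le\Bigl(1-\frac1k+\frac c{k^{3/2}}\Bigr)w_{k-1}+\frac Ak+\frac c{k^{3/2}}\qquad(k>k_0).$$
Enlarge $k_0$ so that $(1-k^{-1}+ck^{-3/2})\sqrt{k/(k-1)}\le1-\frac1{4k}$ for $k>k_0$. If $w_{k-1}\le A+D(k-1)^{-1/2}$ and $D\ge4c(A+1)$, then
$$w_k\le A+\frac D{\sqrt k}+\frac{c(A+1)-D/4}{k^{3/2}}\le A+\frac D{\sqrt k}.$$

It remains to start the induction. Remark 2.4 gives $\|G_k\|\le2\|y_k-\bar x\|$, so the first $k_0$ iterates are bounded independently of the instance. By Lemma 3.2(ii), so is $w_{k_0}$. Enlarge $D$ accordingly. ■

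**Remark 3.5** Case (i) uses (2.1) only through the Polyak–Łojasiewicz inequality $f-\min f\le\|\nabla f\|^2/(2\mu)$ and through quadratic growth. The former implies the latter with the same constant [10]. Result (A) therefore also holds for the larger class of smooth convex Polyak–Łojasiewicz functions.

## 4 Examples that match the upper bounds

In this section $g=0$ and $\mathbb R^n=\mathbb R\times\mathbb R^{n-1}$. Points are written $z=(s,w)$, the second component of $y$ is denoted by $y'$, and $u=(1,0)$. Given orthonormal vectors $e_1,e_2,\dots$ in $\mathbb R^{n-1}$, put $w_j=\langle e_j,w\rangle$.

### 4.1 A quasi-strongly convex example

The example is the Moreau envelope $f(y)=\min_z\{p(z)+\frac12\|y-z\|^2\}$ of a finite convex function $p$. Recall from [4] that $f$ is convex, has the same minimizers and minimum as $p$, and has the $1$-Lipschitz gradient $y-\operatorname{prox}_p(y)$. When all slopes of $p$ are nearly parallel to the $s$-axis, (2.1) can be checked along that axis.

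**Lemma 4.1 (a criterion for quasi-strong convexity)** *Let $K,\theta>0$ satisfy $q:=\frac1{1+K}-9\theta^2>0$. Let $p\ge0$ be finite and convex, and suppose:*

(i) $p(s,w)\le p(\tilde s,\tilde w)$ *whenever $s+\theta\|w-\tilde w\|\le\tilde s$.*

(ii) *For each $w$, the function $p(\cdot,w)$ vanishes exactly on a half-line $(-\infty,s_0(w)]$ and is $K^{-1}$-strongly convex on $[s_0(w),\infty)$.*

*Then the Moreau envelope of $p$ satisfies (2.1) with $\mu=q$.*

*Proof.* By (i), $s_0$ is $\theta$-Lipschitz. Also by (i), all subgradients of $p$ and all normals of $X^+=\{p=0\}$ lie in the cone $\{(\sigma,\xi):\|\xi\|\le\theta\sigma\}$. Put $h(s,w)=s-s_0(w)$.

Fix $y\notin X^+$, and let $z=\operatorname{prox}_p(y)$ and $G=y-z=(\sigma,\xi)\in\partial p(z)$. Then $\sigma>0$, so $H:=h(z)\ge0$. By (ii),
$$f(y)=p(z)+\tfrac12\|G\|^2\le\sigma H-\frac{H^2}{2K}+\frac{1+\theta^2}2\sigma^2.$$
Let $S=H+\sigma$. Then $|h(y)-S|\le\theta^2S$, and so $d(y)\le h(y)\le(1+\theta^2)S$.

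Write $y-\Pi_{X^+}y=(a,b)$. We have $\|b\|\le\theta a$ and $h(y)\le a+\theta\|b\|\le(1+\theta^2)a$. Thus
$$\langle G,y-\Pi_{X^+}y\rangle\ge(1-\theta^2)\sigma a\ge\frac{(1-\theta^2)^2}{1+\theta^2}\sigma S\ge(1-3\theta^2)\sigma S.$$
Combining the estimates,
$$
\langle G,y-\Pi_{X^+}y\rangle-f(y)\ge\frac{\sigma^2}2+\frac{H^2}{2K}-\frac72\theta^2S^2
\underset{(1)}{\ge}\Bigl(\frac1{1+K}-7\theta^2\Bigr)\frac{S^2}2\underset{(2)}{\ge}\frac q2d(y)^2.
$$
Step (1) is the Cauchy–Schwarz inequality. Step (2) uses $S^2\ge(1-2\theta^2)d(y)^2$. ■

**Definition 4.2 (the hard function)** *Fix $N\ge1$, $K>0$, $J>\max(8,64K)$, and orthonormal $e_1,\dots,e_{N+1}$. Put $\gamma=2\sqrt{K/J}<\frac14$ and*
$$U_k=\frac{27K}8\cdot\frac{1-8/J}{(k+J)^2},\qquad a_k=\sqrt{\frac{U_k-U_{k+1}}2}\ \ (k\le N),\qquad a_{N+1}=\sqrt{U_{N+1}}.$$
*Let $\bar w=\sum_{k\le N+1}a_ke_k$. For $\sigma\ge0$ and $z=(s,w)$, define*
$$\omega_k(\sigma)=\min_{0\le r\le U_k}\Bigl\{r\sigma+\frac{(U_k-r)^2}{2K}\Bigr\},\qquad t_k=s+U_1-\sum_{i<k}a_i(a_i+w_i),$$
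$$
\begin{aligned}
p_0(z)&=\frac1{2K}\bigl(s+3\gamma(\|w\|-\gamma)\bigr)_+^2,\\
p_k(z)&=\sup_{\sigma\ge0}\Bigl\{\sigma t_k-\frac K2\sigma^2-\frac{\min\{\omega_k(\sigma)w_k,\ U_k\sigma w_k\}}{a_k}\Bigr\}\qquad(1\le k\le N),\\
p_{N+1}(z)&=\frac1{2K}(t_{N+1}-a_{N+1}w_{N+1})_+^2=\frac1{2K}\bigl(s-\langle\bar w,w-\bar w\rangle\bigr)_+^2.
\end{aligned}
$$
*Let $p^k=\max_{0\le i\le k}p_i$, with Moreau envelope $f^k$. Set $p=p^{N+1}$ and $f=f^{N+1}$.*

Each $p_k$ is convex, and $f^k$ depends on the frame only through $e_1,\dots,e_k$. We record some estimates.

The function $\omega_k$ equals $U_k\sigma-K\sigma^2/2$ for $\sigma\le U_k/K$ and is constant afterwards. It is nondecreasing and $U_k$-Lipschitz, and
$$U_k\sigma-\frac K2\sigma^2\le\omega_k(\sigma)\le U_k\sigma,\qquad\omega_k(\sigma)^2\le\frac{8U_k^3}{27K}\,\sigma. \tag{4.1}$$
The last bound holds because $\omega_k(\sigma)^2/\sigma$ is largest at $\sigma=2U_k/(3K)$. This is the source of the constant $27/8$.

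For $k\le N$, put $m=k+J$ and $\rho=a_k^2/U_k=\frac{2m+1}{2(m+1)^2}\in[\frac1{m+2},\frac1m]$. Since $(1-\frac8J)(1+\frac2J)^2(1+\frac{27}{8J})<1$, we have $\rho^2>\frac{1-8/J}{m^2}(1+\frac{27}8\rho)$. Multiplying by $U_k^2$ gives
$$a_k^4>\frac{8U_k^3}{27K}+\frac{U_k^2a_k^2}K. \tag{4.2}$$

Finally, $\|\bar w\|^2\le U_1\le\gamma^2$, and $U_k^2/a_k^2=U_k/\rho\le\frac{27K}{8J}$ for $k\le N$. So for $1\le j\le N+1$,
$$a_j\le\frac{U_j}{a_j}\le\gamma,\qquad p_j(z)\le\frac1{2K}(t_j+\gamma|w_j|)_+^2. \tag{4.3}$$

**Lemma 4.3 (lower bound preparations, part I)** *The minimizer of $f$ nearest to $u$ is $\bar x=(0,\bar w)$, and $1\le R^2\le1+\gamma^2$. If $q=\frac1{1+K}-\frac{324K}J$ is positive, then $f$ satisfies (2.1) with $\mu=q$.*

*Proof.* At $(0,\bar w)$ we have $t_k=U_k$ and $w_k=a_k$, so $p_1,\dots,p_N$ vanish by (4.1). So do $p_0$ and $p_{N+1}$. Since $p\ge0$, this point is a minimizer. Moreover,
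$$X^+\subseteq\{p_{N+1}=0\}=\{z:\langle u-(0,\bar w),z-(0,\bar w)\rangle\le0\}.$$
This identifies $\bar x$, and $R^2=1+\|\bar w\|^2$.

We apply Lemma 4.1 with $\theta=3\gamma$. Every $p_k$ is a supremum of affine functions whose slopes $(\sigma,\xi)$ satisfy $\|\xi\|\le3\gamma\sigma$. This gives condition (i).

For condition (ii), fix $w$. The function $p(\cdot,w)$ is nondecreasing, zero for very negative $s$, and positive for large $s$. For $1\le k\le N$, put $\eta=w_k/a_k$. Then
$$
p_k=\begin{cases}\dfrac{(t_k-U_k\eta)_+^2}{2K},&\eta\le0,\\[2mm]
\displaystyle\max_{0\le r\le U_k}\frac{(t_k-r\eta)_+^2-\eta(U_k-r)^2}{2K},&\eta>0.\end{cases} \tag{4.4}
$$
So $p(\cdot,w)$ is a maximum of functions $\frac1{2K}(s+a)_+^2+b$ with $b\le0$.

Suppose $p(\cdot,w)\ge\zeta>0$ on an interval shorter than $\sqrt{2K\zeta}$. A member attaining the maximum somewhere in this interval has $s+a\ge\sqrt{2K\zeta}$ there, hence $s+a>0$ throughout. Thus $p(\cdot,w)$ is locally a maximum of parabolas with second derivative $1/K$ wherever it is positive. By continuity, this gives condition (ii). ■

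Let $\Pi_k^\perp$ be the projection of $\mathbb R^{n-1}$ onto the orthogonal complement of $e_1,\dots,e_k$. The next lemma says that one query reveals only one new direction.

**Lemma 4.4 (lower bound preparations, part II)** *There is $\delta\in(0,\frac12]$, depending only on $N,K,J$, with the following property. If $1\le k\le N$ and*
$$|\langle e_j,y'\rangle|\le\delta\|\Pi_{k-1}^\perp y'\|\qquad(k\le j\le N+1), \tag{4.5}$$
*then $f(y)=f^k(y)$ and $\nabla f(y)=\nabla f^k(y)$.*

*Proof.* By (4.2), we can choose $\delta$ so that for all $k\le N$,
$$2\delta+\frac1{a_k^2}\Bigl(\frac{8U_k^3}{27K}+\frac{U_k^2a_k^2}K\Bigr)\le a_k^2-2N\delta. \tag{4.6}$$
Let $z=(s,w)=\operatorname{prox}_{p^k}(y)$. It suffices to prove $p_j(z)\le p^k(z)$ for $j>k$. Then $p\ge p^k$ with equality at $z$, so the two proximal problems have the same solution and value.

If $\|w\|\ge4\gamma$, then
$$t_j+\gamma|w_j|\le s+\gamma^2+2\gamma\|w\|\le s+3\gamma(\|w\|-\gamma),$$
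and (4.3) gives $p_j(z)\le p_0(z)$. Assume from now on that $\|w\|<4\gamma<1$.

If $w\ne0$, the optimality condition $y-z\in\partial p^k(z)$ gives
$$y'=(1+c)w+\xi,\qquad c\ge0,\quad\xi\in\operatorname{span}(e_1,\dots,e_k).$$
Here $\xi_k$ is a multiple, with factor in $[0,1]$, of the $e_k$-component of a subgradient of $p_k$ at $z$. By (4.5), $\|\Pi_{k-1}^\perp y'\|\le2\|\Pi_k^\perp y'\|\le2(1+c)$. Therefore
$$|w_j|\le2\delta\quad(j>k),\qquad w_k\le2\delta+|\xi_k|. \tag{4.7}$$
The first bound is trivial if $w=0$. Together with (4.3), it yields
$$p_j(z)\le\frac1{2K}\bigl(t_k-a_kw_k-a_k^2+2N\delta\bigr)_+^2\qquad(j>k). \tag{4.8}$$

Suppose $w_k\le0$. Since $a_k\le U_k/a_k$ and $2N\delta\le a_k^2$, comparison of (4.8) with (4.4) gives $p_j(z)\le p_k(z)$.

Suppose $w_k>0$, and put $\sigma=(t_k-a_k^2+2N\delta)/K$. If $\sigma\le0$, then $p_j(z)\le0$ and we are done. Otherwise $p_j(z)\le K\sigma^2/2$.

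For positive $w_k$, the supremum defining $p_k$ may be restricted to $[0,t_k/K]$, because its argument decreases beyond that interval. As $t_k$ does not depend on $w_k$, this gives
$$a_k|\xi_k|\le\omega_k(t_k/K)\le\omega_k(\sigma)+U_ka_k^2/K.$$
Hence
$$
\frac{\omega_k(\sigma)w_k}{a_k}\underset{(1)}{\le}\frac{2\delta\,\omega_k(\sigma)}{a_k}+\frac{\omega_k(\sigma)^2+\omega_k(\sigma)U_ka_k^2/K}{a_k^2}\underset{(2)}{\le}\sigma(a_k^2-2N\delta).
$$
Step (1) uses (4.7). Step (2) uses (4.1), $U_k/a_k\le1$ and (4.6). Evaluating the supremum at $\sigma$, we conclude that
$$p_k(z)\ge\frac K2\sigma^2+\sigma(a_k^2-2N\delta)-\frac{\omega_k(\sigma)w_k}{a_k}\ge\frac K2\sigma^2\ge p_j(z).\qquad\blacksquare$$

**Theorem 4.5 (the constant is optimal)** *Let $\kappa=L/\mu>1$. There are $c,N_0$, depending only on $\kappa$, such that the following holds for $N\ge N_0$ and $n\ge n_0(\kappa,N)$. For every randomized $N$-query method in $\mathbb R^n$, there are $f$ satisfying Assumption 2.3 and $u\notin X^+$ such that, with probability at least $1-1/N$,*
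$$\|\hat x-\bar x\|\ge\Bigl(1-\frac c{\sqrt N}\Bigr)\Bigl(\frac32\Bigr)^{3/2}\frac{\sqrt{\kappa-1}}N\,R.$$

*Proof.* By scaling, take $L=1$. In Definition 4.2, choose $J=\sqrt N$ and define $K$ by
$$\frac1{1+K}=\frac1\kappa+\frac{324(\kappa-1)}J.$$
For large $N$ these choices are admissible, $0<K<\kappa-1$, and $K=\kappa-1-O(N^{-1/2})$. By Lemma 4.3, $f$ satisfies Assumption 2.3 for every frame, and
$$\frac{a_{N+1}}R=\Bigl(\frac32\Bigr)^{3/2}\frac{\sqrt{\kappa-1}}N\bigl(1-O(N^{-1/2})\bigr).$$

Take $\delta\le N^{-1/2}$ as in Lemma 4.4, and draw the frame uniformly at random. Fix the seed. Consider the auxiliary run in which query $k$ is answered using $f^k$, and call its output $y_{N+1}$.

For $k\le N+1$, the point $y_k$ of this run depends only on $e_1,\dots,e_{k-1}$. Conditionally on these vectors, each $e_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement, which has dimension $n-k$. By Markov's inequality and a union bound, (4.5) holds for every $y_k$, $k\le N+1$, except with probability at most
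$$\frac{(N+1)^2}{\delta^2(n-N-1)}.$$
This is at most $1/N$ for large $n$.

On the good event, Lemma 4.4 and induction show that the true run equals the auxiliary run. Moreover, (4.5) for $k=N+1$ gives
$$\|\hat x-\bar x\|\ge\|\Pi_N^\perp y_{N+1}'-a_{N+1}e_{N+1}\|\ge a_{N+1}\sqrt{1-\delta^2}.$$
By Fubini's theorem, some fixed frame gives this bound with probability at least $1-1/N$ over the seed. ■

### 4.2 An example without convexity

The gap inequalities leave room to perturb the gradient of a squared distance. For a nonempty compact convex set $C$, put $d_C=\operatorname{dist}(\cdot,C)$, $f_0=\frac12d_C^2$ and
$$\Phi(y,G)=f_0(y)+\tfrac12\|G\|^2+\max_{z\in C}\langle G,z-y\rangle.$$
The function $\Phi$ is continuous, convex in $G$, and zero at $G=\nabla f_0(y)=y-\Pi_Cy$. Taking $z=\Pi_Cy$ shows that
$$\Phi(y,G)\ge\tfrac12\|G-\nabla f_0(y)\|^2. \tag{4.9}$$

**Lemma 4.6 (perturbations that keep the gap inequalities)** *For each $B>1$ there is $\varepsilon\in(0,\frac14]$, depending only on $B$, with the following property. Suppose $f$ has a Lipschitz gradient and, for all $y$,*
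$$|f(y)-f_0(y)|\le\varepsilon d_C(y)^2,\qquad\Phi(y,\nabla f(y))\le\varepsilon d_C(y)^2. \tag{4.10}$$
*Then $X^+=C$, and $(f,0,1,B)$ satisfies Assumption 2.2.*

*Proof.* The first inequality gives $X^+=C$ and $\min f=0$. Fix $y$, and put $G=\nabla f(y)$ and $d=d_C(y)$. By (4.9), $\|G-\nabla f_0(y)\|\le\sqrt{2\varepsilon}\,d$. Since $d_C(T_By)\le\|\nabla f_0(y)-G/B\|$,
$$M:=f(T_By)+\frac{\|G\|^2}{2B}\le\Bigl(\frac12-\frac{B-1}{2B^2}+O(\sqrt\varepsilon)\Bigr)d^2,$$
with an absolute implied constant.

For every $z$, (4.9) and $\varepsilon\le\frac14$ give $\varepsilon d_C(z)^2\le\Phi(z,G)+2\varepsilon\|G\|^2$. Therefore
$$
\begin{aligned}
\mathcal E(z,y,0,B)+M&=f(z)-\langle G,z-y\rangle\\
&\ge f_0(y)+\Phi(z,G)-\Phi(y,G)-\varepsilon d_C(z)^2\ge\bigl(\tfrac12-O(\varepsilon)\bigr)d^2,\\
\mathcal E(\Pi_Cy,y,1,B)+M&=\langle G,\nabla f_0(y)\rangle-\tfrac12d^2\ge\bigl(\tfrac12-\sqrt{2\varepsilon}\bigr)d^2.
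\end{aligned}
$$
Both gaps are nonnegative once $\varepsilon$ is small in terms of $B$. ■

**Theorem 4.7 (the gap inequalities alone give only $N^{-1/2}$)** *Let $\kappa=B/\mu>1$. There is $c>0$, depending only on $\kappa$ and absolute for $\kappa\ge2$, such that the following holds for $N\ge1$ and $n\ge3N+2$. For every deterministic $N$-query method in $\mathbb R^n$, there are $f$ and $u\notin X^+$ such that $(f,0,\mu,B)$ satisfies Assumption 2.2 and*
$$\|\hat x-\bar x\|\ge\frac{cR}{\sqrt N}.$$

*Proof.* Decreasing $\mu$ preserves Assumption 2.2, so the case $\kappa=2$ covers all $\kappa\ge2$. By scaling, take $\mu=1$. Let $\varepsilon$ come from Lemma 4.6 and set $\gamma=\varepsilon/4$. For orthonormal vectors to be chosen below, define
$$C_k=\{z=(s,w):\|z\|\le1,\ s\le\gamma w_i\text{ for }1\le i\le k\},\qquad C=C_{2N}.$$

We may assume that no point is queried twice. At query $k$, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to $y_1',\dots,y_k'$. Answer with the value $f_0(y_k)$ and the gradient
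$$\hat G_k=y_k-\Pi_{C_k}y_k.$$
At the end, choose $e_{N+1},\dots,e_{2N}$ orthogonal to the earlier $e_i$, to all $y_k'$, and to $\hat x'$. The value $f_0(y_k)$ is already determined at query $k$: any two completions of the frame are related by an orthogonal map of $\mathbb R^{n-1}$ fixing $y_k',e_1,\dots,e_k$.

We first estimate $\Phi(y_k,\hat G_k)$. Let $z=(s,w)=\Pi_{C_k}y_k$ and $\hat d=\|\hat G_k\|$. Reflection symmetry gives $w_j=0$ for $j>k$. Since $\langle e_k,y_k'\rangle=0$, we also have $s\le\gamma w_k\le\gamma\hat d$. So the point
$$\frac{z+\gamma\hat d\,(-1,0)}{1+\gamma\hat d}$$
lies in $C$, within distance $2\gamma\hat d$ of $z$. Thus $d_C(y_k)\le(1+2\gamma)\hat d$. Using $C\subseteq C_k$, we obtain
$$\Phi(y_k,\hat G_k)\le\tfrac12\bigl(d_C(y_k)^2-\hat d^2\bigr)\le2\gamma\,d_C(y_k)^2=\tfrac\varepsilon2d_C(y_k)^2. \tag{4.11}$$

Next we realize all the answers by one function. For $\rho>0$, take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near zero, vanishes on $[\rho,\infty)$, and satisfies $|t\chi'(t)|\le\rho$. A slowly varying function of $\log t$ will do. Put $h_k=\hat G_k-\nabla f_0(y_k)$ and
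$$f(y)=f_0(y)+\sum_{k=1}^N\langle h_k,y-y_k\rangle\,\chi(\|y-y_k\|).$$
This function has a Lipschitz gradient. For small $\rho$ the summands have disjoint supports, so $f$ reproduces every answer.

If $y_k\in C$, then $h_k=0$. Otherwise, the $k$-th summand is bounded by $\rho\|h_k\|$, and its gradient lies within $\rho\|h_k\|$ of the segment $[0,h_k]$. By convexity, the bound (4.11) holds on the whole segment from $\nabla f_0(y_k)$ to $\hat G_k$. Continuity now gives (4.10) for small $\rho$, so Lemma 4.6 applies.

Finally, let $a=\gamma/(\gamma^2+2N)$. The point $(\gamma a,\,a\sum_{i\le2N}e_i)$ lies in $C$. Subtracting it from $u$ gives $\frac a\gamma\sum_i(1,-\gamma e_i)$, a positive combination of normals of active constraints. So this point is $\bar x$. Since $0\in C$, we have $R\le1$. The last $N$ coordinates give
$$\|\hat x-\bar x\|\ge a\sqrt N\ge\frac{\gamma R}{3\sqrt N}.\qquad\blacksquare$$

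**Remark 4.8** This function passes the line search test of [1, Definition 2.1] with the constant $B$ at every point, because for $g=0$ that test is $\mathcal E(y,y,0,B)\ge0$. The Lipschitz constant of its gradient depends on the method and is not bounded in terms of $B$. This is allowed in [1, Theorem 3.11], whose rate does not involve that constant. Theorem 4.7 makes no claim when the Lipschitz constant is prescribed, or for randomized methods.
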